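# Transfer of Kernel-Distilled Datasets to Two-Layer Feature Learning on Random Polynomial Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Datasets distilled for kernel ridge-regression (KRR) have been observed to train neural networks outside the lazy regime. We prove such a transfer in a high-dimensional model. Inputs are uniform on the sphere in $\mathbb R^d$, the target is a Gaussian spherical harmonic of fixed degree $k\ge3$, and $d\to\infty$. Here no algorithm beats chance from $o(d^k)$ natural examples.

From the kernel model alone, we build a dataset of $O(d^{k-1/50})$ examples. On it, every near-global minimizer of a sufficiently wide two-layer network, with a weight penalty of prescribed order, recovers the target. The activation can be any Lipschitz function with nonzero $k$-th Hermite coefficient, which includes ReLU with weight decay for even $k$. Almost all of the trained weight lies on an exponentially small part of the sphere. The same dataset trains entropy-regularized mean-field networks and a broad class of dot-product kernels.

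For the degree-$k$ Gegenbauer activation, we show that *every* accurate distillation for the associated kernel transfers, once it is padded with $o(d^k)$ noise images and the penalty is matched to the ridge. This last statement is false for $k=2$. Our results concern minimizers and give no bound on training time.

## 1 Introduction

A distilled dataset is most useful when it serves learners other than the one it was made for. Nguyen, Chen and Lee (2021) introduced Kernel Inducing Points (KIP), which optimizes a small dataset against the closed-form solution of KRR. They found experimentally that these datasets also train finite-width networks, including networks outside the lazy regime.

The correspondence between wide networks and kernels does not explain this. A lazy network keeps its random features, and a distilled dataset only has to determine their coefficients. A network that learns features can choose among exponentially many neurons. Many very different networks then fit a dataset with fewer examples than the target has coefficients, and the dataset was built without reference to any of them.

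This leads to the following

**Question:** *Can a dataset computed from a kernel model, and much smaller than any sufficient natural sample, make a feature-learning network reproduce that model?*

We answer this for two-layer networks and random homogeneous harmonic targets. The answer is yes from degree three on. The dataset drives the neurons to the near-extrema of the target function, which are the low-energy states of a spherical spin glass. A suitable average of these states is again proportional to the target. The network and the kernel therefore reach the same function through very different weights.

### 1.1 Summary of contributions

All results are for uniform inputs on the sphere, a Gaussian harmonic target of fixed degree $k$, square loss, and $d\to\infty$.

- We give a construction, **Flow Pairs**, that turns the kernel model into $O(d^{k-1/50})$ examples. It uses no information about the downstream learner.
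- For $k\ge3$ we prove that this dataset transfers to three kinds of learners:
  1. **Other kernels:** dot-product kernels with a degree-$k$ term, a mild continuity condition and small ridge (Theorem 1).
  2. **Finite-width networks:** near-global minimizers of penalized two-layer networks of width at least $d^{k-9/10}$, for every Lipschitz activation with nonzero $k$-th Hermite coefficient (Theorem 2, the main result).
  3. **Mean-field networks:** minimizers of the entropy-regularized objective at non-lazy output scales, for the same activations (Theorem 3).
- For the Gegenbauer activation and $k\ge3$, the output of *any* accurate distillation method for the associated kernel transfers after padding, at a matched penalty (Theorem 4).
- For the same activation and $k=2$, no dataset of size $o(d^2)$ makes all minimizers accurate, although $d$ examples suffice for the kernel (Theorem 5).

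## 2 Setup

Let $S$ be the unit sphere in $\mathbb R^d$ and $P$ its uniform probability measure. Write $(u,v)$ and $\|u\|$ for the inner product and norm of $L^2(P)$. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, of dimension $N_j$. Its reproducing kernel is $N_jQ_j(x\cdot x')$, where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$. On $\mathcal H_j$ the Laplacian equals $-\kappa_j$, where $\kappa_j=j(j+d-2)$.

Fix $k$ and abbreviate $N=N_k\asymp d^k$, $Q=Q_k$ and $\kappa=\kappa_k$. "W.h.p." means with probability tending to one as $d\to\infty$. Constants $c,C$ may depend on $k$ and on the learner, but not on $d$.

**Definition 1.** The *target* $f$ is the centered Gaussian element of $\mathcal H_k$ with $\mathbb E f(x)f(x')=Q(x\cdot x')$. We put $M=\mathbb E\max_S f$, which is of order $\sqrt d$.

**Example 1: the kernel model.** Let $D$ consist of at least $N$ uniform points labeled by $f$. Ridgeless regression with the kernel $Q(x\cdot x')$ returns $f$ almost surely. So $f$ is the kernel model to be distilled.

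**Example 2: small natural samples.** Given $n$ labeled points drawn independently of $f$, the posterior mean of $f$ is its projection onto a space of dimension at most $n$. The expected squared norm of this projection is at most $n/N$. If $n=o(N)$, every algorithm therefore predicts the sign of $f$ with error $1/2-o(1)$.

**Definition 2.** Let $\operatorname{dist}(h,f)=\int\min(|h-f|,1)\,dP$. A learner *recovers* $f$ from a dataset if w.h.p. all of its permitted outputs $h$ satisfy $\operatorname{dist}(h,f)=o(1)$.

Recovery implies that the signs of $h$ and $f$ agree outside a set of measure $o(1)$. In the terminology of Nguyen et al., the dataset is then a strong $o(1)$-approximation of $D$ under $0$-$1$ loss, with different algorithms on the two sides.

**Definition 3.** A *network* of width $p$ with activation $\sigma$ is
$$h=\sum_{j=1}^p a_j\sigma_{w_j},\qquad \sigma_w(x)=\sigma(\sqrt d\,w\cdot x),\qquad w_j\in S .$$
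Its *weight* is $\|h\|_1=\sum_j|a_j|$. Both layers are trained. For a signed measure $\nu$ on $S$, put $h_\nu=\int\sigma_w\,d\nu(w)$.

For ReLU, penalizing $\|h\|_1$ is equivalent to ordinary weight decay on two unconstrained layers, by rescaling each neuron.

We call a fixed activation *admissible* if it is Lipschitz and its $k$-th Hermite coefficient is nonzero. ReLU is admissible for even $k$. By the Funk–Hecke formula there are numbers $s_j$ with
$$(\sigma_w,u)=s_ju(w)\quad(u\in\mathcal H_j),\qquad \sum_j N_js_j^2=\|\sigma_w\|^2\le C .$$
The quantity $\sqrt N s_k$ converges to the normalized $k$-th Hermite coefficient. We use the scales
$$A=\frac1{|s_k|M}\asymp d^{(k-1)/2},\qquad \delta=d^{-1/45},\qquad m=\lceil Nd^{-1/50}\rceil .$$

## 3 Flow Pairs

> **Algorithm 1: Flow Pairs**
>
> **Require:** the kernel model $f$.
>
> 1. Draw $m$ independent noise images $x_i\sim P$.
> 2. Draw $m$ independent points $z_i^-$ with density proportional to $1+f^2-f$.
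> 3. Move each $z_i^-$ from time $s=-1$ to time $s=1$ along
> $$\dot z=\frac{\nabla f(z)}{\kappa\,\big(1+f(z)^2+sf(z)\big)},$$
> where $\nabla$ is the spherical gradient. Call the endpoint $z_i^+$.
> 4. **Return** the dataset $\tilde D$ of all $3m$ points, each labeled by $f$.

Write $\|u\|_{\tilde D}^2$ for the average of $u^2$ over these points. The flow is chosen so that $z_i^+$ has density proportional to $1+f^2+f$. Consequently
$$\Lambda(h)=\frac{1+\|f\|^2}{2m}\sum_{i=1}^m\big(h(z_i^+)-h(z_i^-)\big) \tag{1}$$
is an unbiased estimate of $(f,h)$ for every bounded $h$, whatever architecture produced it. The two members of a pair are very close, so for a single neuron the variance is $O(1/(md))$, against order $1/m$ for natural data.

The two parts of the dataset do different jobs. The pairs force the learner to correlate with $f$. Together with the penalty, this confines it to a class of effective dimension $o(m)$. The noise images then identify $f$ within that class.

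## 4 Results

In Theorems 1–3, $k\ge3$ and $\tilde D$ is the output of Algorithm 1. Probabilities are over $f$ and $\tilde D$. Since $\tilde D$ does not depend on the learner, one draw serves any fixed finite family of these learners at once. The proofs are in the Appendix.

### 4.1 Kernel to Kernel Results

KRR with kernel $K$ and ridge $\gamma$ minimizes $\sum_{(x,y)}(h(x)-y)^2+\gamma\|h\|_K^2$.

**Theorem 1.** *Let $K(x,x')=\psi(x\cdot x')$, where $\psi(r)=\sum_jc_jr^j$ has fixed, summable coefficients $c_j\ge0$. Suppose that $c_k>0$ and $\psi(1)-\psi(r)\le C\sqrt{1-r}$. Then KRR with any ridge $0\le\gamma\le d^{-1/20}$ recovers $f$ from $\tilde D$.*

The continuity condition holds for the RBF kernel and for the fully-connected ReLU kernels of any fixed depth (Bietti and Bach, 2021).

### 4.2 Kernel to Neural Network Results

**Theorem 2.** *Let $\sigma$ be admissible, let $p\ge d^{k-9/10}$, and let $\lambda\asymp\delta$. W.h.p., every network $h$ of width $p$ that minimizes*
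$$J(h)=\|h-f\|_{\tilde D}^2+\lambda\|h\|_1/A$$
*to within a factor $1+\delta$ has the following properties.*

1. *$\operatorname{dist}(h,f)=o(1)$.*
2. *All but an $O(\delta)$ fraction of its weight lies on neurons in $\{w:|f(w)|\ge M/3\}$. This set has measure at most $e^{-cd}$.*

The penalty only has to be right up to a constant factor. Part 2 shows that these networks are far from lazy: a random initialization of polynomial width contains no such neuron.

Next we consider infinite width with an entropy penalty. This is the free energy associated with noisy gradient descent in the mean-field limit (Mei et al., 2018; Chizat, 2022). Half of the neurons have a positive output weight and half have a negative one.

**Theorem 3.** *Let $\sigma$ be admissible, fix $\theta\in(0,1)$, and let $\lambda\asymp\delta$. Let the probability measures $\mu^+,\mu^-$ on $S$ minimize*
$$\|h-f\|_{\tilde D}^2+\frac\lambda d\Big(\mathrm{KL}(\mu^+\|P)+\mathrm{KL}(\mu^-\|P)\Big),\qquad h=\frac A{2\theta}\big(h_{\mu^+}-h_{\mu^-}\big).$$
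*Then w.h.p. $\operatorname{dist}(h,f)=o(1)$, and at least a fraction $\theta/5$ of the neurons lie in a set of measure at most $e^{-cd}$.*

### 4.3 Transfer of Arbitrary Distilled Datasets

The *Gegenbauer activation* is $\sigma_w(x)=\sqrt N\,Q(w\cdot x)$. It is the spherical counterpart of the $k$-th Hermite polynomial. It has $s_k=N^{-1/2}$, and its random-feature kernel is $Q(x\cdot x')$. For this activation we need no control over how the dataset was produced.

**Theorem 4.** *Let $k\ge3$, $0<\gamma\le1$ and $\delta\le\epsilon=o(1)$. Let $D'$ be any dataset, possibly depending on $f$, whose KRR model $\tilde f$ for the kernel $Q$ and ridge $\gamma$ satisfies $\|\tilde f-f\|\le\epsilon$. Append $\lceil\epsilon^{1/10}N\rceil$ fresh uniform points labeled by $\tilde f$. Then w.h.p. every minimizer of*
$$\sum_{(x,y)}(h(x)-y)^2+2\gamma N\|h\|_1/A$$
*over Gegenbauer networks of all widths satisfies $\|h-\tilde f\|=o(1)$.*

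The padding does not change the KRR model. The theorem applies in particular to any output of KIP or Label Solve that meets the accuracy condition.

For $k=2$ the Gegenbauer activation is a centered quadratic, and the conclusion fails for every small dataset.

**Theorem 5.** *Let $k=2$. Ridgeless regression with the kernel $Q$ returns $f$ exactly from $d$ suitable examples. However, w.h.p. the following holds. For every dataset of size $o(d^2)$ and every positive penalty on $\|h\|_1$, the penalized square loss has a global minimizer $h$, among Gegenbauer networks of all widths, with $|(h,f)|\le o(1)\|h\|\|f\|$.*

## 5 Related Work

**Size of distilled datasets for kernels:** Izzo and Zou (2023), Maalouf et al. (2023) and Chen et al. (2024) bound the number of examples needed to reproduce a given linear or kernel model. Liu and Zhu (2016) and Kumar et al. (2021) study the related teaching dimension. In these works the features of the learner are fixed.

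**Distillation for networks:** The problem goes back to Wang et al. (2018). The closest theory is that of Kinoshita et al. (2026), who analyze gradient-based distillation of multi-index targets for two-layer ReLU networks. They obtain much stronger compression and follow an explicit two-phase training procedure. Their datasets are built for that procedure and a fixed reference initialization. Ours is built without knowledge of the network, for targets with no low-dimensional structure.

**Lazy and feature-learning networks:** The lazy regime is described by Chizat et al. (2019), and the convex view of the weight penalty by Bach (2017). Erba et al. (2025) analyze quadratic networks with weight decay on natural data through the matrix nuclear norm. Theorem 5 combines that reformulation with the rank argument of Barvinok (1995) and Pataki (1998). The factor $d$ gained by our pairs parallels the gain of tangent features over random features in Ghorbani et al. (2021). The flow is the construction of Moser (1965).

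**Spin glasses:** Our analysis of the extrema of $f$ borrows three ideas. Log-convexity of overlap moments under noise is due to Chatterjee (2014). Studying near-maxima by adding an independent copy of the field follows Chatterjee and Ding et al. (2015). Decoupling two systems through concentration of the energy follows Chen and Panchenko (2013). We combine these with an identity coming from rotation invariance, and do not need the Parisi formula.

## 6 Conclusion

For Gaussian harmonic targets of degree at least three, a dataset computed from a kernel model can be polynomially smaller than any sufficient natural sample and still determine the optimal two-layer network. One dataset works across activations and for both weight and entropy penalties.

The exponent $1/50$ is small and has not been optimized, so the results are asymptotic. We have not shown that gradient descent reaches the minimizers in polynomial time. It also remains open whether Theorem 4 has an analogue for ReLU, and what happens for structured targets or deeper networks.

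## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
- A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom., 1995.
- W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere. PNAS, 1992.
- A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- W.-K. Chen, D. Panchenko. An approach to chaos in some mixed $p$-spin models. Probab. Theory Relat. Fields, 2013.
- Y. Chen, W. Huang, T.-W. Weng. Provable and efficient dataset distillation for kernel ridge regression. NeurIPS, 2024.
- L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
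- J. Ding, R. Eldan, A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. Ann. Probab., 2015.
- V. Erba, E. Troiani, L. Zdeborová, F. Krzakala. The nuclear route. arXiv:2505.17958, 2025.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
- Z. Izzo, J. Zou. A theoretical study of dataset distillation. NeurIPS workshop, 2023.
- Y. Kinoshita, N. Nishikawa, T. Toyoizumi. Dataset distillation efficiently encodes low-dimensional representations from gradient-based learning of non-linear tasks. arXiv:2603.14830, 2026.
- A. Kumar, H. Zhang, A. Singla, Y. Chen. The teaching dimension of kernel perceptron. AISTATS, 2021.
- J. Liu, X. Zhu. The teaching dimension of linear learners. JMLR, 2016.
- A. Maalouf, M. Tukan, N. Loo, R. Hasani, M. Lechner, D. Rus. On the size and approximation error of distilled sets. arXiv:2305.14113, 2023.
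- S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
- J. Moser. On the volume elements on a manifold. Trans. AMS, 1965.
- T. Nguyen, Z. Chen, J. Lee. Dataset meta-learning from kernel ridge-regression. ICLR, 2021.
- G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res., 1998.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- T. Wang, J.-Y. Zhu, A. Torralba, A. Efros. Dataset distillation. arXiv:1811.10959, 2018.

# Appendix

## A Preliminaries

Except in the proof of Theorem 5, $k\ge3$.

**Gegenbauer polynomials.** We use the classical formulas
$$(d-1)rQ_j'-(1-r^2)Q_j''=\kappa_jQ_j,\qquad Q_j(r)=\mathbb E\big(r+i\sqrt{1-r^2}\,\xi\big)^j,$$
where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Also, $Q_j'$ is $\kappa_j/(d-1)$ times the polynomial $Q_{j-1}$ for dimension $d+2$. These formulas give, for fixed $l$,
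$$\sup_{j\ge l}|Q_j(r)|\le C_l(|r|+d^{-1/2})^l,\qquad |Q'(r)|\le C(r^2+1/d),\qquad |Q(r)-r^k|\le C/d. \tag{A1}$$
The middle bound needs $k\ge3$. For fixed $j\ge1$, the coefficients of $d^{(j-1)/2}Q_j'(z/\sqrt d)$ are within $O(1/d)$ of those of $j\,\mathrm{He}_{j-1}(z)$. Moreover $N_j=(1+O(1/d))d^j/j!$.

**Harmonics.** For $u\in\mathcal H_k$, Bernstein's inequality on great circles gives $|\nabla u|\le k\|u\|_\infty$ and $\|\nabla^2u\|_{\rm op}\le k^2\|u\|_\infty$. Hence $\|u\|_\infty$ is at most twice the maximum of $|u|$ over a fixed net of size $e^{Cd}$. We also use the Poincaré inequality $\operatorname{Var}_P(v)\le\|\nabla v\|^2/(d-1)$, and the bound $\|u\|_{L^4}\le C\|u\|$ (Beckner, 1992).

**The target.** The integral formula gives $|Q(r)|\le r^2+(1-r^2)/(d-1)$. Therefore
$$\mathbb E(f(w)-f(v))^2\ge\tfrac12\min(|w-v|,|w+v|)^2. \tag{A2}$$
Sudakov's inequality and the net bound give $M\asymp\sqrt d$. By Gaussian concentration, w.h.p.
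$$|\max(\pm f)-M|\le\delta M,\qquad \big|\|f\|^2-1\big|\le\delta. \tag{A3}$$
We assume (A3) whenever we condition on $f$. Since each $f(w)$ is standard normal, Markov's inequality shows that for fixed $c'>0$, w.h.p. $P(|f|\ge c'M)\le e^{-cd}$.

**Uniform convergence.** Let $\mathcal C$ be a class chosen independently of $n$ uniform points $x_i$, and put $\operatorname{Rad}(\mathcal C)=\mathbb E\sup_{h\in\mathcal C}\frac1n\sum_i\varepsilon_ih(x_i)$, with independent random signs $\varepsilon_i$. Fix a function $u$. Symmetrization, contraction and bounded differences give, w.h.p. as $n\to\infty$,
$$\operatorname{dist}(h,u)\le\Big(\frac1n\sum_i(h-u)(x_i)^2\Big)^{1/2}+2\operatorname{Rad}(\mathcal C)+o(1)\quad\text{for all }h\in\mathcal C. \tag{A4}$$

**Near-extrema.** For a network $h$ we have $(f,h)=s_k\sum_ja_jf(w_j)$. By (A3),
$$(f,h)\le(1+\delta)\|h\|_1/A. \tag{A5}$$
Define $\operatorname{gap}(h)=\|h\|_1/A-(f,h)$ and
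$$W_\eta^\pm=\{w:\pm f(w)\ge\max(\pm f)-2\eta M\},\qquad W_\eta=W_\eta^+\cup W_\eta^- .$$

**Lemma 1.** *(i) If $g$ is an independent copy of $f$, then $\mathbb E\sup_{W_\eta^\pm}g\le2\sqrt\eta\,M$.*

*(ii) Assume (A3). If $\|h\|_1\le CA$ and $\operatorname{gap}(h)\le\xi$ with $\xi\ge\delta$, then the neurons of $h$ outside $W_\eta$ have total weight $O(\xi A/\eta)$.*

*Proof.* For $s>0$ we have $\max(f+sg)\ge\max f-2\eta M+s\sup_{W_\eta^+}g$. The left side has mean $\sqrt{1+s^2}M\le(1+s^2/2)M$. Taking $s=2\sqrt\eta$ proves (i).

For (ii),
$$\sum_j|a_j|\big(1+\delta-|f(w_j)|/M\big)\le A\operatorname{gap}(h)+\delta\|h\|_1 .$$
Every bracket is nonnegative, and it exceeds $2\eta$ outside $W_\eta$. ∎

## B Averaging the Extrema of the Target

For a signed measure $\nu$, let $\nu_j=N_j\int Q_j(w\cdot\,)\,d\nu(w)$ be its component in $\mathcal H_j$. For a function $H$ on $S$, let $G_H$ be the probability measure proportional to $e^{\sqrt dH}P$. Put $B=d^{1/40}$ and $\zeta=d^{-1/42}$.

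**Proposition 1.** *Fix $\theta\in(0,1]$. W.h.p. there are probability measures $\mu_*^\pm$, depending only on $f$, such that $\nu=(\mu_*^+-\mu_*^-)/2$ satisfies*
$$\nu_j=0\ \ (j<k),\qquad\|\nu_k-\theta Mf\|\le C\zeta M,\qquad\|\nu_j\|^2\le\zeta^2d^{1-k}N_j\ \ (j>k).$$
*If $\theta<1$, then also $\mathrm{KL}(\mu_*^\pm\|G_{\pm\beta_0f})\le C\zeta d$ for a deterministic $\beta_0\in[0,C]$.*

Let $0\le\beta\le2B$ and $0\le t<1$. Let $f^i=\sqrt t f+\sqrt{1-t}\,g^i$ for $i=1,2$, where $g^1,g^2$ are independent copies of $f$. Draw $w^1,w^2,\dots$ from $G_{\beta f^1}$ and $v^1,v^2,\dots$ from $G_{\beta f^2}$, independently given the fields. Write $\langle\cdot\rangle$ for the average over these samples, and put
$$R_{ab}=w^a\cdot v^b,\qquad q_{ab}=w^a\cdot w^b,\qquad q'_{ab}=v^a\cdot v^b,\qquad\Gamma_{ab}=q_{1a}q'_{1b}-R_{1b}R_{a1}.$$
Abbreviate $R=R_{11}$. We study the measure $\mu^\beta=\mathbb E[G_{\beta f^1}\mid f]$. By conditional independence,
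$$\mathbb E\|\mu_j^\beta\|^2=N_j\,\mathbb E\langle Q_j(R)\rangle. \tag{A6}$$

**Lemma 2 (rotation identity).** *Let $\Phi$ be a smooth function of the overlaps among $w^1,\dots,w^n,v^1,\dots,v^n$. Put $e_1=\dots=e_n=1$ and $e_{n+1}=-n$. Then*
$$(d-1)\mathbb E\langle R\Phi\rangle=\sum_{a,b\le n}\mathbb E\Big\langle\Gamma_{ab}\frac{\partial\Phi}{\partial R_{ab}}\Big\rangle+t\beta^2d\sum_{a,b\le n+1}e_ae_b\,\mathbb E\langle\Phi\,\Gamma_{ab}Q'(R_{ab})\rangle .$$

*Proof.* Let $T$ be antisymmetric and let $\Psi$ be a smooth function of the first $n$ samples of each system. Replace $f^2$ by $f^2\circ e^{sT}$. This has two descriptions. It replaces each $v^b$ by $e^{-sT}v^b$. It also preserves the law of each field while changing their cross-covariance to $tQ(w\cdot e^{sT}v)$.

Differentiate $\mathbb E\langle\Psi\rangle$ at $s=0$ in both descriptions, using Gaussian interpolation in the second. This gives
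$$-\mathbb E\langle D_T\Psi\rangle=t\beta^2d\sum_{a,b\le n+1}e_ae_b\,\mathbb E\langle\Psi\,Q'(R_{ab})\,w^a\cdot Tv^b\rangle,$$
where $D_T$ differentiates along $v^b\mapsto e^{sT}v^b$ for all $b$ at once.

Take $\Psi=(w^1\cdot Tv^1)\Phi$ and sum over the elementary rotations $T=E_{ij}-E_{ji}$, $i<j$. The claim follows from $\sum_TT^2=-(d-1)I$ and $\sum_T(w^1\cdot Tv^1)(w^a\cdot Tv^b)=\Gamma_{ab}$. ∎

**Lemma 3.** *For $t=1-1/B$ and each fixed $\ell$, we have $\mathbb E\langle R^{2\ell}\rangle\le C_\ell d^{-\ell}$, uniformly in $\beta\le2B$.*

*Proof.* For general $t$, write $\phi_\ell(t)=\mathbb E\langle R^{2\ell}\rangle$. Apply Lemma 2 to $\Phi=R^{2\ell-1}$. All the $R_{ab}$ have the same law, so (A1) and Hölder's inequality give
$$\phi_\ell\le\frac{4\ell}d\phi_{\ell-1}+C_0tB^2\,\mathbb E\big\langle|R|^{2\ell+1}+|R|^{2\ell-1}/d\big\rangle,$$
with $C_0$ independent of $\ell$. Put $\eta=1/(2C_0B^2)\ge d^{-1/16}$ and $\pi(t)=\mathbb E\langle1_{|R|>\eta}\rangle$. Splitting at $|R|=\eta$ yields
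$$\phi_\ell\le\frac{9\ell}d\phi_{\ell-1}+\frac{2\pi(t)}\eta. \tag{A7}$$
If $t\le\eta$, we can use $|R|\le1$ instead, and the last term disappears. Iterating (A7) gives, for $\ell\le d^{1/4}$,
$$\phi_\ell(t)\le d^{-2\ell/3}+4\pi(t)/\eta, \tag{A8}$$
again without the last term if $t\le\eta$.

Expand the tensor $\int w^{\otimes2\ell}dG_{\beta f}$ in Hermite polynomials of the Gaussian vector $f$. This shows that $\phi_\ell(t)=\sum_n\alpha_nt^n$, with $\alpha_n\ge0$ and $\sum_n\alpha_n\le1$. By Cauchy–Schwarz, $\phi_\ell(\sqrt t)\le\phi_\ell(t)^{1/2}$.

Now suppose that $\phi_{8\ell}(t)\le d^{-4\ell}$ for some $1\le\ell\le d^{1/4}$. Markov's inequality and then (A8) give
$$\pi(\sqrt t)\le\eta^{-16\ell}d^{-2\ell}\le d^{-\ell},\qquad\phi_\ell(\sqrt t)\le d^{-\ell/2}.$$
So the bound $\phi_\ell\le d^{-\ell/2}$ passes from $t$ to $\sqrt t$, at the cost of dividing $\ell$ by $8$.

Let $t=1-1/B$, fix $\ell$, and let $L$ be the least integer with $2^L\ge B\log d$. For large $d$ we have $t^{2^L}\le\eta$ and $8^L\ell\le d^{1/4}$. Start from (A8) at $t^{2^L}$ and apply the preceding step $L$ times. This gives $\pi(t)\le d^{-\ell}$. Since $\ell$ was arbitrary, (A7) proves the lemma by induction. ∎

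From now on $t=1-1/B$. Define
$$\mathcal E(\beta)=\mathbb E\int f\,dG_{\beta f},\qquad X=\beta\sqrt d\,\langle1-Q(q_{12})\rangle,\qquad X'=\beta\sqrt d\,\langle1-Q(q'_{12})\rangle .$$
Gaussian integration by parts gives $\mathbb EX=\mathbb EX'=\mathcal E(\beta)$.

**Lemma 4.** *For fixed $j\ge1$ with $j\ne k$, we have $\mathbb E\langle Q_j(R)\rangle=O(B^4d^{-(j+k-1)/2})$. Moreover*
$$N\,\mathbb E\langle Q(R)\rangle=t\,\mathbb E[XX']+O(B^4\sqrt d).$$

*Proof.* Put $Z_{ab}=\sqrt dR_{ab}$ and $\chi_{ab}=q_{1a}q'_{1b}$. By Lemma 3, all fixed moments of $Z_{ab}$ are bounded. So $\Gamma_{ab}-\chi_{ab}$ and $Q'(R_{ab})$ are $O(1/d)$ in every fixed $L^r$ norm.

Fix $a,b\le2$ and apply Lemma 2 with $n=2$ to $\Phi=\chi_{ab}^r\,\mathrm{He}_i(Z_{11})\mathrm{He}_l(Z_{ab})$. Divide by $\sqrt d$, and use $\mathrm{He}_{i+1}=z\mathrm{He}_i-\mathrm{He}_i'$ and $\mathrm{He}_l'=l\,\mathrm{He}_{l-1}$. The result is
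$$\mathbb E\langle\chi_{ab}^r\mathrm{He}_{i+1}(Z_{11})\mathrm{He}_l(Z_{ab})\rangle=l\,\mathbb E\langle\chi_{ab}^{r+1}\mathrm{He}_i(Z_{11})\mathrm{He}_{l-1}(Z_{ab})\rangle+O(B^2/\sqrt d).$$
Relabeling the samples exchanges $Z_{11}$ and $Z_{ab}$ and fixes $\chi_{ab}$. Iteration therefore gives, for all fixed $j\ge1$,
$$\mathbb E\langle\chi_{ab}\mathrm{He}_{j-1}(Z_{11})\mathrm{He}_{k-1}(Z_{ab})\rangle=1_{j=k}\,(k-1)!\,\mathbb E\langle\chi_{ab}^k\rangle+O(B^2/\sqrt d).$$

Next apply Lemma 2 with $n=1$ to $\Phi=Q_j'(R)$. By the differential equation for $Q_j$ and the preceding display,
$$\begin{aligned}\kappa_j\mathbb E\langle Q_j(R)\rangle&=t\beta^2d\sum_{a,b\le2}(-1)^{a+b}\,\mathbb E\langle\Gamma_{ab}Q_j'(R)Q'(R_{ab})\rangle\\&=t\beta^2jk\,d^{\,2-(j+k)/2}\Big(1_{j=k}(k-1)!\,\mathbb E\big\langle(1-q_{12}^k)(1-q_{12}'^{\,k})\big\rangle+O(B^2/\sqrt d)\Big).\end{aligned}$$
Both claims follow from the asymptotics of $\kappa_j$ and $N$ and the last bound in (A1). ∎

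**Proof of Proposition 1.**

*Step 1: degree $k$.* Since $f-\sqrt tf^1$ is independent of $f^1$, we have $\mathbb E(\mu_k^\beta,f)=\sqrt t\,\mathcal E(\beta)$. By (A6) and Lemma 4,
$$\mathbb E\|\mu_k^\beta-\sqrt t\,\mathcal E(\beta)f\|^2=t\big(\mathbb E[XX']-\mathcal E(\beta)^2\big)+O(B^4\sqrt d).$$
Gaussian integration by parts gives
$$\mathbb E\big[\langle f^1(w^1)\rangle X'\big]=\mathbb E[XX']+t\beta^2d\,\mathbb E\big\langle(1-Q(q'_{12}))\big(Q(R_{11})+Q(R_{12})-2Q(R_{13})\big)\big\rangle .$$
The last term is $O(1)$ by (A1) and Lemma 3. Since $0\le X'\le4B\sqrt d$, it follows that
$$\mathbb E[XX']-\mathcal E(\beta)^2\le4B\sqrt d\;\mathbb E\big|\langle f^1(w^1)\rangle-\mathcal E(\beta)\big|+O(1).$$

The function $F(\beta)=\log\int e^{\beta\sqrt df^1}dP$ is convex on $\mathbb R$. Its derivative is $\sqrt d\langle f^1(w^1)\rangle$, and its variance is at most $\beta^2d$ by the Gaussian Poincaré inequality. Bounding $F'$ by difference quotients with step $u=d^{-1/4}$ gives
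$$\mathbb E\big|\langle f^1(w^1)\rangle-\mathcal E(\beta)\big|\le\mathcal E(\beta+u)-\mathcal E(\beta-u)+CB/u .$$
We have $|\mathcal E|\le M$. So over a window $[\beta_0,\beta_0+1/B]$ with $0\le\beta_0\le B$, the right side has average $O(Bd^{1/4})$.

Let $\bar\mu$ and $\bar{\mathcal E}$ be the averages of $\mu^\beta$ and $\mathcal E(\beta)$ over this window. By convexity,
$$\mathbb E\|\bar\mu_k-\sqrt t\,\bar{\mathcal E}f\|^2\le Cd^{4/5}. \tag{A9}$$

*Step 2: other degrees.* Lemma 4 and (A6) give
$$\mathbb E\|\bar\mu_j\|^2\le Cd^{-2/5}\quad(1\le j\le k-2),\qquad\mathbb E\sup_{j>k}\|\bar\mu_j\|^2/N_j\le Cd^{-k+1/10}. \tag{A10}$$
Here Lemma 4 covers $j<2k$. For $j\ge2k$ we use $\|\mu^\beta_j\|^2/N_j=\iint Q_j(w\cdot v)\,d\mu^\beta d\mu^\beta$, the first bound in (A1) with $l=2k$, and Lemma 3.

*Step 3: the window.* For $\beta\ge2$, the cap of radius $1/\beta$ about a maximizer of $f^1$ has measure at least $(c/\beta)^d$. On it, $f^1\ge\max f^1-k\|f^1\|_\infty/\beta$. Since $\beta F'(\beta)\ge F(\beta)$, we obtain
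$$\mathcal E(\beta)\ge M\big(1-C\beta^{-1}\log\beta\big).$$
Also $\mathcal E(\beta)\le2\beta\sqrt d$ for $\beta\ge0$. If $\theta<1$, continuity gives $\beta_0\le C$ with $\bar{\mathcal E}=\theta M$. If $\theta=1$, take $\beta_0=B$. In both cases $\sqrt t\,\bar{\mathcal E}=\theta M+o(\zeta M)$.

Suppose $\theta<1$. Since $\mathbb EF$ is increasing on $[0,\infty)$, every $\beta$ in the window satisfies
$$\mathbb E\,\mathrm{KL}(G_{\beta f^1}\|G_{\beta_0f})=\sqrt d\,\mathcal E(\beta)(\beta-\beta_0\sqrt t)-\mathbb EF(\beta)+\mathbb EF(\beta_0)\le Cd/B.$$
By convexity and Markov's inequality, w.h.p. $\mathrm{KL}(\bar\mu\|G_{\beta_0f})\le\zeta d$.

*Step 4: removing low degrees.* Let $\bar\mu^\pm$ be the measures built in this way from $\pm f$. By (A9), (A10) and Markov's inequality, w.h.p.
$$\|\bar\mu_k^\pm\mp\theta Mf\|\le\zeta M,\qquad\|\bar\mu_j^\pm\|\le\zeta\ \ (1\le j\le k-2),\qquad\|\bar\mu_j^\pm\|^2\le\zeta^2d^{1-k}N_j\ \ (j>k).$$
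The difference $\bar\mu^+-\bar\mu^-$ has mass zero, and it has the parity of $k$ under $w\mapsto-w$. So its components of degrees $0$ and $k-1$ vanish.

Let $v=-\sum_{j=1}^{k-2}(\bar\mu^+-\bar\mu^-)_j$. Its positive and negative parts $v_\pm$ have the same integral $\tau\le C\zeta$. Put
$$\mu_*^\pm=(\bar\mu^\pm+v_\pm P)/(1+\tau).$$
These measures satisfy the three bounds on $\nu$.

Finally let $\theta<1$ and $\tau>0$. The reproducing kernels give $\|v\|_\infty\le Cd^k\int|v|\,dP$, and $|\log(dG_{\pm\beta_0f}/dP)|\le Cd$. Hence $\mathrm{KL}(v_\pm P/\tau\,\|\,G_{\pm\beta_0f})\le Cd$. Convexity now gives the entropy bound. ∎

## C Proofs for Flow Pairs

**Lemma 5.** *Condition on $f$. Then $\mathbb E\Lambda(h)=(f,h)$, $|\Lambda(h)|\le C\|h\|_{\tilde D}$ and $|z_i^+-z_i^-|\le C/\sqrt d$. For admissible $\sigma$, w.h.p. every $h=h_\nu$ with $\nu$ of total variation $O(A)$ satisfies*
$$(f,h)\ge1-C\delta-C\|h-f\|_{\tilde D}. \tag{A11}$$

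*Proof.* Let $\rho_s=1+f^2+sf\ge3/4$, and let $V_s=\nabla f/(\kappa\rho_s)$ be the velocity field. Then
$$\partial_s\rho_s+\operatorname{div}(\rho_sV_s)=f+\Delta f/\kappa=0.$$
So the moving point has density $\rho_s/(1+\|f\|^2)$ at time $s$, which proves unbiasedness. The second claim is Cauchy–Schwarz. The third follows from $|V_s|\le C\|f\|_\infty/\kappa$.

Fix $w\in S$. The function $x\mapsto w\cdot\nabla f(x)$ has mean $(d-1)\int(w\cdot x)f\,dP=0$. Its gradient is bounded by $C\|f\|_\infty$. By the Poincaré inequality, its $L^2$ norm is $O(1)$. Integrating along the flow gives
$$\mathbb E\big(w\cdot(z^+-z^-)\big)^2\le C\kappa^{-2}\|w\cdot\nabla f\|^2\le C/d^2 .$$
Hence $\sigma_w(z^+)-\sigma_w(z^-)$ is bounded by $C$ and has variance at most $C/d$. Bernstein's concentration inequality and a union bound over a $d^{-k}$-net give, w.h.p.,
$$\sup_w|\Lambda(\sigma_w)-(f,\sigma_w)|\le C\Big(\sqrt{\frac{\log d}m}+\frac{d\log d}m+d^{1/2-k}\Big)\le\frac\delta A .$$
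So $|\Lambda(h)-(f,h)|\le C\delta$ for all the $h$ in question. The summands of $\Lambda(f)$ are bounded, so w.h.p. $\Lambda(f)\ge1-2\delta$. Now use $\Lambda(h)\ge\Lambda(f)-C\|h-f\|_{\tilde D}$. ∎

**Lemma 6.** *Let $\sigma$ be admissible and let $\nu$ be as in Proposition 1. W.h.p. the function $h_*=h_\nu/(\theta s_kM)$ satisfies $\|h_*-f\|\le C\zeta$ and $\|h_*-f\|_{\tilde D}\le\delta$. For $\theta=1$, the same bounds hold for some network of width $\lceil d^{k-9/10}\rceil$ and weight at most $A$.*

*Proof.* The component of $h_\nu$ in $\mathcal H_j$ is $s_j\nu_j$. Therefore
$$\|h_*-f\|^2\le C\zeta^2+CA^2\zeta^2d^{1-k}\sum_{j>k}N_js_j^2\le C\zeta^2 .$$
For $\theta=1$, sample $\lceil d^{k-9/10}\rceil$ signed neurons from the normalized measure $|\nu|$. The expected squared sampling error is at most $CA^2d^{9/10-k}\le C\zeta^2$. Fix an outcome that achieves this bound.

In both cases $h_*$ is independent of the sample given $f$, and $\|h_*-f\|_\infty\le Cd^{k/2}$. Every point of $\tilde D$ has density at most $C(1+f^2)$. Moreover, w.h.p. $\int(1+f^2)1_{|f|>\log d}\,dP\le d^{-2k}$, by Gaussian tails and Markov's inequality. So the conditional mean of $\|h_*-f\|_{\tilde D}^2$ is $O(\zeta^2\log^2d)=o(\delta^2)$. ∎

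In the next two proofs we use the process
$$Y(w)=m^{-1/2}\sum_{i=1}^m\varepsilon_i\sigma_w(x_i)$$
on the noise images. Since $\sigma$ is Lipschitz, $Y(w)$ has sub-Gaussian norm $O(1)$, and $Y(w)-Y(v)$ has sub-Gaussian norm $O(|w-v|)$.

**Proof of Theorem 2.** Let $h$ be a near-minimizer and put $e=\|h-f\|_{\tilde D}$. By Lemma 6,
$$e^2+\lambda\|h\|_1/A\le(1+\delta)(\delta^2+\lambda)\le\lambda(1+C\delta).$$
In particular $\|h\|_1\le(1+C\delta)A$. By (A5) and (A11), $\|h\|_1/A\ge1-C\delta-Ce$. Substituting this gives $e^2\le C\delta(\delta+e)$. Therefore
$$e\le C\delta,\qquad\|h\|_1=(1+O(\delta))A,\qquad\operatorname{gap}(h)\le C\delta .$$
Lemma 1(ii) with $\eta=1/4$ proves Part 2, because $|f|\ge M/3$ on $W_{1/4}$.

Let $\mathcal C$ be the class of all networks with weight at most $2A$ and gap at most $C\delta$. It depends on $f$ but not on the sample. By (A4), it remains to prove that $\operatorname{Rad}(\mathcal C)=o(1)$.

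Consider the $O(\log d)$ levels $\eta=2^i\delta\le2$. At the last level, $W_\eta=S$. By Lemma 1(i) and Markov's inequality, w.h.p. every level satisfies
$$\mathbb E\Big[\sup_{W_\eta^\pm}g\ \Big|\ f\Big]\le\sqrt\eta\,M\log^2d .$$

We use Talagrand's comparison inequality (Vershynin, 2018, §8.6). It says that if the increments of a process $U$ have sub-Gaussian norm at most a constant times the $L^2$ increments of a centered Gaussian process $g$, then $\mathbb E\sup_{w,v\in W}|U(w)-U(v)|\le C\,\mathbb E\sup_Wg$. By (A2), it applies to $U(w)=\max(|Y(w)|,|Y(-w)|)$. So, given $f$,
$$\mathbb E\sup_{W_\eta}|Y|\le C\sqrt{\eta d}\,\log^2d .$$

Assign each neuron of $h\in\mathcal C$ to the first level that contains it. By Lemma 1(ii), level $\eta$ receives weight $O(\delta A/\eta)$. Summing over the levels gives
$$\operatorname{Rad}(\mathcal C)\le CA\sqrt{\delta d/m}\,\log^2d\le C\sqrt{\delta N/m}\,\log^2d=o(1).\qquad∎$$

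**Proof of Theorem 3.** After exchanging the two signs if necessary, assume $s_k>0$. Take $\beta_0$ and $\mu_*^\pm$ from Proposition 1, and put $\mathcal K(\mu)=\sum_\pm\mathrm{KL}(\mu^\pm\|G_{\pm\beta_0f})$. Since $\int f\,d(\mu^+-\mu^-)=2\theta M(f,h)$,
$$\sum_\pm\mathrm{KL}(\mu^\pm\|P)=\mathcal K(\mu)+2\beta_0\theta M\sqrt d\,(f,h)+\text{const},$$
where the constant depends only on $f$.

Compare the minimizer with $\mu_*^\pm$, whose network is $h_*$. Put $e=\|h-f\|_{\tilde D}$. Lemma 6 and (A11) give $(f,h_*)-(f,h)\le C(\delta+e)$, and so
$$e^2+\lambda\mathcal K(\mu)/d\le\delta^2+C\lambda\zeta+C\lambda(\delta+e).$$
Hence $e\le C\delta$ and $\mathcal K(\mu)\le C\delta d$.

For any probability measures $\mu,G$ and any $s>0$, the entropy inequality gives
$$\pm s\int Y\,d\mu\le\mathrm{KL}(\mu\|G)+\log\int e^{\pm sY}dG .$$
For fixed $G$, the last term has mean at most $Cs^2$, by Jensen's inequality. Take $s=\sqrt{\delta d}$. Then the networks with $\mathcal K(\mu)\le C\delta d$ form a class with $\operatorname{Rad}\le CA\sqrt{\delta d/m}=o(1)$, and (A4) gives recovery.

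Finally, (A11) shows that $|f|$ has mean at least $\theta M/2$ under $(\mu^++\mu^-)/2$. Since $|f|\le(1+\delta)M$, the set $\{|f|\ge\theta M/4\}$ carries mass at least $\theta/5$. ∎

**Proof of Theorem 1.** Let $\omega$ be the eigenvalue of $K$ on $\mathcal H_k$. Each power $r^j$ has nonnegative Gegenbauer coefficients, and the coefficient of $Q$ in $r^k$ tends to one. So $\omega\ge c/N$.

Let $u$ be the element of the reproducing kernel Hilbert space that represents $\Lambda/\omega$. By Lemma 5, $\mathbb E[u\mid f]=f$ and $\|K(z_i^+,\cdot)-K(z_i^-,\cdot)\|_K^2\le C/\sqrt d$. Hence w.h.p. $\|u-f\|_K^2\le d^{-1/4}N^2/m$.

Let $h$ be the KRR model with $\gamma>0$, and put $v=h-f$. Comparing its objective with that of $f$ gives
$$3m\|v\|_{\tilde D}^2+\gamma\|v\|_K^2\le-2\gamma(f,v)_K\le C\gamma N\|v\|_{\tilde D}+2\gamma\|u-f\|_K\|v\|_K .$$
By the AM–GM inequality,
$$m\|v\|_{\tilde D}^2+\gamma\|v\|_K^2\le C\gamma(\gamma+d^{-1/4})N^2/m\le C\gamma\,m\,d^{-1/100}.$$
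So $\|v\|_{\tilde D}=o(1)$ and $\|v\|_K^2=o(m)$. These bounds extend to $\gamma=0$ by taking a limit. A ball of radius $o(\sqrt m)$ about $f$ has $\operatorname{Rad}=o(1)$, and (A4) finishes the proof. ∎

## D Proofs for Arbitrary Datasets

**Proof of Theorem 4.** All Gegenbauer networks lie in $\mathcal H_k$. In this proof, $\|h\|_1$ denotes the least weight of a network representing $h$. This is the norm dual to $u\mapsto s_k\|u\|_\infty$.

*Step 1: confining the minimizers.* For $u\in\mathcal H_k$ we have $\kappa\|u\|^2=\|\nabla u\|^2\le k^2\|u\|_\infty^2$. By duality, $\|u\|_1\le CA\|u\|$. Proposition 1 with $\theta=1$ gives a function of weight at most $A$ within distance $C\zeta$ of $f$. Therefore $\|\tilde f\|_1\le(1+C\epsilon)A$.

The KRR optimality condition is $\sum(y-\tilde f(x))h(x)=\gamma N(\tilde f,h)$ for all $h\in\mathcal H_k$, and padding preserves it. So
$$\sum(h(x)-y)^2=\text{const}+\sum(h-\tilde f)(x)^2-2\gamma N(\tilde f,h).$$
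Let $x_1,\dots,x_n$ be the padding points. Any $h$ whose objective is at most that of $\tilde f$ satisfies
$$\sum_{i=1}^n(h-\tilde f)(x_i)^2+2\gamma N\big(\|h\|_1/A-(\tilde f,h)\big)\le C\gamma N\epsilon. \tag{A12}$$

These $h$ form a convex set containing $\tilde f$. So it suffices to show, for each fixed $r_0\in(0,1)$, that w.h.p. none of them has $\|h-\tilde f\|=r_0$. Such an $h$ has $\|h\|\le3$, so (A12) and (A5) give
$$\|h\|_1\le CA,\qquad\operatorname{gap}(h)\le C\epsilon,\qquad\frac1n\sum_i(h-\tilde f)(x_i)^2\le C\epsilon^{9/10}.$$
On the other hand, the $L^4$ bound and the Paley–Zygmund inequality give $\operatorname{dist}(h,\tilde f)\ge cr_0$. This contradicts (A4), provided that the class $\mathcal C$ defined by the first two inequalities has $\operatorname{Rad}(\mathcal C)=o(1)$.

*Step 2: the empirical process.* Put $U(w)=\sum_i\varepsilon_iQ(w\cdot x_i)$, and split the sum at $|w\cdot x_i|=d^{-1/4}$. By (A1), the terms below the threshold are $O(d^{-3/4})$, and each has variance at most $1/N$.

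The terms above the threshold are $O((w\cdot x_i)^2)$. The tail bound $P(|w\cdot x|>s)\le2e^{-ds^2/2}$ gives
$$\mathbb E\exp\Big(\frac d4\sum_i(w\cdot x_i)^2\,1_{|w\cdot x_i|>d^{-1/4}}\Big)\le\big(1+Ce^{-\sqrt d/4}\big)^n\le2 .$$
Combine this with Bernstein's concentration inequality. With probability at least $1-4e^{-u}$,
$$|U(w)|\le C\big(\sqrt{nu/N}+ud^{-3/4}\big).$$

Since $n/N\ge d^{-1/2}$, the expected maximum of $|U|$ over $e^u$ points is $O(\sqrt{nu/N})$ whenever $1\le u\le Cd$. Since $U\in\mathcal H_k$, the net bound gives $\mathbb E\|U\|_\infty\le C\sqrt{nd/N}$, and $U$ is $C\|U\|_\infty$-Lipschitz. So if $W$ is covered by $e^{r^2d}$ balls of radius $r\in[d^{-1/2},1]$, then
$$\mathbb E\sup_W|U|\le Cr\sqrt{nd/N}.$$

*Step 3: the near-extrema.* Take $\eta=\sqrt\epsilon$. By Lemma 1(i), w.h.p. $\mathbb E[\sup_{W_\eta^\pm}g\mid f]\le\eta^{1/4}M$. By Sudakov's inequality and (A2), $W_\eta$ has a cover as in Step 2 with $r=C\eta^{1/8}$. By Lemma 1(ii), each $h\in\mathcal C$ has weight $O(\sqrt\epsilon A)$ outside $W_\eta$. Therefore
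$$\operatorname{Rad}(\mathcal C)\le C\big(\epsilon^{1/16}+\epsilon^{1/2}\big)A\sqrt{d/n}\le C\epsilon^{1/80}=o(1).\qquad∎$$

**Proof of Theorem 5.** Write $f(x)=x^\top Fx$, where $F$ is a multiple of a traceless GOE matrix. Let $(\alpha_i,u_i)$ be its eigenpairs. Then $f(x)=\sum_i\alpha_i((u_i\cdot x)^2-1/d)$ lies in the span of the functions $Q(u_i\cdot x)$. So the $d$ examples $(u_i,f(u_i))$ teach $f$ to the kernel exactly.

Up to a fixed factor, a network is $h(x)=x^\top Hx-\operatorname{tr}(H)/d$, where $H=H_+-H_-$ and $H_\pm$ are positive semidefinite. Its weight is $\operatorname{tr}H_++\operatorname{tr}H_-$.

Fix a dataset of size $n$ and a global minimizer. The pairs $(H_+,H_-)$ with the same $n$ predictions and the same weight form a compact convex set of global minimizers. Take an extreme point, with ranks $r_+$ and $r_-$. Then
$$\binom{r_++1}2+\binom{r_-+1}2\le n+1 .$$
Otherwise, some nonzero symmetric perturbation supported on the two ranges would preserve all $n+1$ constraints, and a small multiple of it could be added with either sign. Hence $H$ has rank $r\le2\sqrt{n+1}=o(d)$.

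The inner product on $\mathcal H_2$ is proportional to the Frobenius product of traceless matrices. The traceless part of $H$ has squared norm at least $(1-r/d)\|H\|_{\rm F}^2$. Also $|\operatorname{tr}(FH)|\le\sqrt r\,\|F\|_{\rm op}\|H\|_{\rm F}$, and w.h.p. $\|F\|_{\rm op}\le3\|F\|_{\rm F}/\sqrt d$. Together these give
$$|(h,f)|\le3\sqrt{r/(d-r)}\;\|h\|\|f\|=o(1)\,\|h\|\|f\|.\qquad∎$$
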